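\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title{End-Cut Preference in Survival Trees:\\ A Short Proof and the Correct Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A survival tree shows end-cut preference (ECP) when maximizing the logrank statistic over an uninformative covariate yields a cutpoint near an end of its range. The main theorem of \citet{Su:2025} asserts that this cutpoint lies within $O(1/n)$ of an end with probability tending to one. We show that the assertion is false as stated: the probability tends to zero. ECP itself is true, and we give a short proof from Doob's inequality and the central limit theorem. A separate argument gives the strongest valid form of the theorem: end regions of width $\varepsilon_n$ contain the cutpoint with probability tending to one if and only if $\varepsilon_n=n^{-o(1)}$.
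\end{abstract}

\section{Introduction}
\label{sec-intro}

Survival trees adapt recursive partitioning \citep{Breiman:1984} to censored failure times. A standard way to split a node is to try every cutpoint of a covariate and keep the one with the largest logrank statistic \citep{Segal:1988, LeBlanc:1993}. When the search is confined to an inner part of the covariate's range, the null behavior of such maximally selected statistics is well understood \citep{Miller:1982, Lausen:1992}.

An unrestricted search on a noise covariate tends to cut near an end. For regression trees, \citet[Theorem~11.1]{Breiman:1984} proved this end-cut preference (ECP) in the following form: the fraction of the sample in the smaller child tends to zero in probability. See also \citet{Ishwaran:2015}. \citet{Cattaneo:2024} showed that the size of that child falls between $n^a$ and $n^b$, for $0<a<b<1$, with non-vanishing probability. They conjectured that its logarithm, divided by $\log n$, is asymptotically uniform. Related bounds are available for causal trees \citep{Cattaneo:2026} and for weak signals \citep{Xu:2026}.

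For survival trees, the only earlier treatment of ECP that we know is \citet{Su:2025}. Theorem~1 of that paper states that, for a uniform noise covariate, the selected cutpoint $\hat c$ satisfies
\begin{equation}\label{eq:claim}
\hat c\in(0,O(1/n)]\cup[1-O(1/n),1)\quad\text{with probability tending to one.}
\end{equation}
Its argument combines a second-order variance expansion with Gaussian extreme value theory. \emph{Statement \eqref{eq:claim} is false, so we prove a corrected theorem in its place.} We show that ECP holds in the sense of \citet{Breiman:1984}, that the event in \eqref{eq:claim} has probability tending to zero, and that the correct width is $n^{-o(1)}$. The last result follows from the logrank analogue of the uniform law conjectured by \citet{Cattaneo:2024}.

Our proof of ECP follows the plan of \citet{Breiman:1984}: the statistic stays bounded in the interior while its maximum diverges. \citet{Su:2025} regards their arguments as unavailable for survival trees. The plan does carry over if one conditions on all the survival outcomes, because the logrank numerator and the at-risk fractions then become weighted sums of independent indicators. The ingredients are known. The score form of the logrank numerator goes back to \citet{Peto:1972}. Martingale bounds for the uniform empirical process are classical, and \citet{Ferger:2025} studies the maximizer of its standardized version. \citet{Li:2026} use the central limit theorem at finitely many cutpoints, as we do, in the setting of regression trees.

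Section~\ref{sec-ECP} proves ECP and disproves \eqref{eq:claim}; it is complete in itself. Section~\ref{sec-width} finds the exact width, and Section~\ref{sec-discussion} discusses the results.

\section{End-Cut Preference with Greedy Search}
\label{sec-ECP}

Let $(T_i,\delta_i,Z_i)$, $1\le i\le n$, be independent copies of a follow-up time, a failure indicator and a covariate. We use the null model with which \citet{Su:2025} computes: $Z_i$ is uniform on $(0,1)$ and independent of $(T_i,\delta_i)$, and there are no tied times. Denote the failure times by $t_1<\dots<t_{D_n}$. At $t_k$ there are $Y_k$ subjects at risk, of whom $Y_{kL}(c)$ belong to the left node $\{Z\le c\}$. Put $b_k(c)=Y_{kL}(c)/Y_k$, and let $d_{kL}(c)$ indicate that the subject failing at $t_k$ belongs to the left node. The weighted logrank statistic is $Q(c)=N^2(c)/S^2(c)$, where
\[
N(c)=\sum_{k=1}^{D_n}w_k\{d_{kL}(c)-b_k(c)\}
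\quad\text{and}\quad
S^2(c)=\sum_{k=1}^{D_n}w_k^2\,b_k(c)\{1-b_k(c)\}.
\]
If $S(c)=0$, then $N(c)=0$, and we set $Q(c)=0$.

Greedy search returns a maximizer $\hat c$ of $Q$ over a set containing one cutpoint for each split of the sample, such as the midpoints between consecutive ordered $Z_i$. Thus $\hat c$ also maximizes $Q$ over $(0,1)$. Ties may be broken in any way. Our interest is in the distance to the nearer end,
\[
\Delta_n=\min(\hat c,\,1-\hat c).
\]

The weights may depend on $n$ and on the outcomes $(T_i,\delta_i)$, but not on the covariates. We write $x_n\asymp y_n$ if $x_n/y_n$ is eventually bounded away from $0$ and $\infty$.

\begin{assumption}[Weights]\label{asm:weights}
Almost surely, $|w_k|\le1$ for all $k$, and $\sum_{k\le\theta D_n}w_k^2\asymp n$ for each fixed $\theta\in(0,1]$.
\end{assumption}

\noindent In particular, $W:=\sum_{k\le D_n}w_k^2\asymp n$ and $D_n\asymp n$. The ordinary logrank statistic, $w_k\equiv1$, qualifies whenever $\Prob(\delta_1=1)>0$. \citet{Su:2025} works with a bounded sequence of weights satisfying $W\asymp n$. Rescaling the weights does not change $Q$, and for a fixed sequence the case $\theta=1$ implies all the others. Our proof of ECP uses only $\theta=1$.

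\subsection{The Main Result}

\begin{theorem}\label{thm:main}
Under the null model and Assumption~\ref{asm:weights}, as $n\to\infty$,
\begin{enumerate}
\item[(a)] $\Prob(\Delta_n<\varepsilon)\to1$ for every fixed $\varepsilon\in(0,1/2)$;
\item[(b)] $\Prob(\Delta_n\le M/n)\to0$ for every fixed $M>0$.
\end{enumerate}
\end{theorem}

Part (a) is ECP. Part (b) contradicts \eqref{eq:claim}, even under the weaker reading $\Delta_n=O_p(1/n)$.

The two further hypotheses of \citet{Su:2025} do not rescue \eqref{eq:claim}, because they hold automatically. We have $D_n-k+1\le Y_k\le n$. Hence $Y_k\asymp n$ uniformly for $k\le D_n/2$, which is the \emph{bulk regularity} condition. Given the outcomes, the same bounds yield
\[
\sum_{j,k}\Cov\{Y_{jL}(c),Y_{kL}(c)\}=c(1-c)\sum_{j,k}Y_{\max(j,k)}\asymp n^3c(1-c),
\]
which is the \emph{overlap regularity} condition. Without censoring, the $Y_k$ are constants, and these are also the unconditional covariances.

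\subsection{Auxiliary Lemmas}

In all proofs we condition on the outcomes. The $Y_k$ and $w_k$ are then constants, while the $Z_i$ remain independent and uniform. Limits of conditional probabilities pass to unconditional ones by dominated convergence. We label the subjects so that $T_1>\dots>T_n$. The risk set at $t_k$ is then $\{1,\dots,Y_k\}$, and the subject who fails is number $Y_k$. The $Y_k$ are distinct integers in $\{1,\dots,n\}$. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:scores}
There is a constant vector $\bm a\in\mathbb R^n$ with $\sum_ia_i=0$ such that
\[
N(c)=\sum_{i=1}^na_i\{I(Z_i\le c)-c\},\qquad
0\le W-\|\bm a\|^2\le1+\log n,\qquad
|a_i|\le2+\log(n/i).
\]
\end{lemma}

\begin{proof}
Let $\bm g_k$ have entries $g_{ki}=I(i=Y_k)-I(i\le Y_k)/Y_k$, and put $\bm a=\sum_kw_k\bm g_k$. The entries of $\bm g_k$ sum to zero, and $d_{kL}(c)-b_k(c)=\sum_ig_{ki}I(Z_i\le c)$. This gives the formula for $N$. For $j<k$, the vector $\bm g_j$ is constant on the support of $\bm g_k$, so the two are orthogonal. Hence $\|\bm a\|^2=\sum_kw_k^2(1-1/Y_k)$. Both bounds now follow from
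$\sum_{k:\,Y_k\ge i}1/Y_k\le\sum_{j=i}^n1/j\le1+\log(n/i)$.
\end{proof}

A single maximal inequality controls both the numerator and the denominator of $Q$.

\begin{lemma}\label{lem:doob}
For every $n$ and every $\varepsilon\in(0,1/2)$,
\[
\E\sup_{\varepsilon\le c\le1-\varepsilon}\frac{|N(c)|}{c(1-c)}\le4\sqrt{\frac n\varepsilon}
\quad\text{and}\quad
\E\sup_{\varepsilon\le c\le1-\varepsilon}\Big|\frac{S^2(c)}{c(1-c)}-W\Big|\le8\sqrt{\frac n\varepsilon}.
\]
\end{lemma}

\begin{proof}
For $\bm x\in\mathbb R^n$, let $X(c)=\sum_ix_i\{I(Z_i\le c)-c\}$. Each $I(Z_i>c)/(1-c)$ is a martingale in $c\in[0,1)$. Therefore
\[
\frac{X(c)}{1-c}=\sum_ix_i\Big\{1-\frac{I(Z_i>c)}{1-c}\Big\}
\]
is a martingale, with second moment $\|\bm x\|^2c/(1-c)$. Doob's $L^2$ inequality gives
\[
\E\sup_{c\le1-\varepsilon}\frac{|X(c)|}{1-c}\le\frac{2\|\bm x\|}{\sqrt\varepsilon}.
\]
Replacing $Z_i$ by $1-Z_i$ gives the same bound for $\E\sup_{c\ge\varepsilon}|X(c)|/c$. Adding the two,
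\begin{equation}\label{eq:maximal}
\E\sup_{\varepsilon\le c\le1-\varepsilon}\frac{|X(c)|}{c(1-c)}\le\frac{4\|\bm x\|}{\sqrt\varepsilon}.
\end{equation}
The first claim is the case $\bm x=\bm a$, since $\|\bm a\|^2\le W\le n$. For the second, the map $b\mapsto b(1-b)$ is $1$-Lipschitz on $[0,1]$, so
\[
|S^2(c)-Wc(1-c)|\le\sum_k|b_k(c)-c|.
\]
Here $b_k(c)-c$ equals $X(c)$ with $x_i=I(i\le Y_k)/Y_k$, for which $\|\bm x\|=Y_k^{-1/2}$. Apply \eqref{eq:maximal} to each term and use $\sum_kY_k^{-1/2}\le2\sqrt n$.
\end{proof}

These two lemmas suffice for ECP. The third is needed for part (b).

\begin{lemma}\label{lem:edge}
For fixed $M>0$, $\ \sup\{Q(c):\min(c,1-c)\le M/n\}=O_p(1)$.
\end{lemma}

\begin{proof}
Swapping the two nodes does not change the statistic, so by symmetry we consider only $c\le M/n$. Let
\[
K=\sum_iI(Z_i\le M/n)\quad\text{and}\quad H=\sum_i|a_i|\,I(Z_i\le M/n).
\]
Then $|N(c)|\le H$, $\E K=M$ and $\E H\le(M/n)\sqrt n\,\|\bm a\|\le M$.

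Fix $\theta\in(0,1/2)$ and put $m=\lfloor\theta D_n\rfloor$, so that $Y_m\ge D_n/2\ge m$. Outside an event of probability at most $\theta M+o(1)$, we have $K\le Y_m/2$ and none of the first $m$ subjects to fail has $Z_i\le M/n$. Then $d_{kL}(c)=0$ and $b_k(c)\le K/Y_m\le1/2$ for all $k\le m$ and $c\le M/n$. There are two cases.

If $b_m(c)>0$, then $b_k(c)\ge1/n$ for all $k\le m$, and so
\[
Q(c)\le\frac{2nH^2}{\sum_{k\le m}w_k^2}.
\]
If $b_m(c)=0$, the left node has nobody at risk from $t_m$ on. Thus $N(c)=-\sum_{k<m}w_kb_k(c)$, and the Cauchy--Schwarz inequality gives
\[
Q(c)\le\sum_{k<m}\frac{b_k(c)}{1-b_k(c)}\le\frac{2mK}{Y_m}\le2K.
\]
Both bounds are free of $c$ and are $O_p(1)$. Since $\theta$ can be arbitrarily small, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We first show that $Q(\hat c)\to\infty$ in probability. Fix $u\in(0,1)$ and an integer $r$, and consider the cutpoints $u,u^2,\dots,u^r$. By Lemma~\ref{lem:scores}, $\max_i|a_i|/\|\bm a\|\to0$. The Lindeberg central limit theorem therefore gives
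\[
\Big(\frac{N(u^j)}{\|\bm a\|\sqrt{u^j(1-u^j)}}\Big)_{j\le r}\ \Rightarrow\ (G_j)_{j\le r},
\]
where the $G_j$ are jointly Gaussian with mean zero and variance one, and for $j<k$,
\[
0\le\Cov(G_j,G_k)=\Big\{\frac{u^k(1-u^j)}{u^j(1-u^k)}\Big\}^{1/2}\le\sqrt u.
\]
By Lemmas~\ref{lem:scores} and~\ref{lem:doob}, $S^2(c)/\{\|\bm a\|^2c(1-c)\}\to1$ in probability for each fixed $c$. Hence, for every $x>0$,
\[
\limsup_{n\to\infty}\Prob\{Q(\hat c)\le x\}\le\Prob\Big(\max_{j\le r}G_j^2\le x\Big).
\]
As $u\to0$, the right side tends to $\Prob(\chi_1^2\le x)^r$. Letting $r\to\infty$ shows that the left side is zero.

It follows that a region on which $\sup Q=O_p(1)$ contains $\hat c$ with probability tending to zero. On $[\varepsilon,1-\varepsilon]$, Lemma~\ref{lem:doob} gives $\sup N^2=O_p(n)$ and $\inf S^2\ge\varepsilon(1-\varepsilon)W-O_p(\sqrt n)$. So this interval is such a region, which proves (a). By Lemma~\ref{lem:edge}, $(0,M/n]\cup[1-M/n,1)$ is another, which proves (b).
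\end{proof}

\section{Width of the End-Cut Region}
\label{sec-width}

We now determine how fast $\varepsilon$ may shrink in Theorem~\ref{thm:main}(a). On the logit scale, $Q$ is close to the square of the stationary Ornstein--Uhlenbeck (OU) process $U(t)=e^{-t/2}B(e^t)$, where $B$ is standard Brownian motion. The covariance of $U$ is $e^{-|t-s|/2}$. This method is due to \citet{Darling:1956}. It was applied to the empirical process by \citet{Jaeschke:1979}, and similar Gaussian approximations underlie \citet{Cattaneo:2024} and \citet{Cattaneo:2026}. We use two published results.

\medskip\noindent\emph{The Darling--Erd\H{o}s limit} (\citealp{Darling:1956}; \citealp[Theorem~1.9.1]{Csorgo:1981}, after rescaling time and squaring). Let $\beta(\lambda)=2\log\lambda+\log\log\lambda-\log\pi$. For every real $y$,
\begin{equation}\label{eq:DE}
\Prob\Big\{\sup_{0\le t\le\lambda}U^2(t)\le\beta(\lambda)+2y\Big\}\to\exp(-e^{-y})\qquad\text{as }\lambda\to\infty.
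\end{equation}

\noindent\emph{Yurinskii's coupling} \citep[Chapter~10, Theorem~10]{Pollard:2002}. Let $\bm\xi_1,\dots,\bm\xi_n$ be independent centered vectors in $\mathbb R^J$ with finite third moments. For $\tau>0$, put $\gamma=J\tau^{-3}\sum_i\E\|\bm\xi_i\|^3$. On a possibly enlarged probability space, there is a centered Gaussian vector $\bm G$ with the same covariance as $\sum_i\bm\xi_i$ such that
\begin{equation}\label{eq:Yur}
\Prob\Big(\Big\|\sum_i\bm\xi_i-\bm G\Big\|>3\tau\Big)\le C_0\,\gamma\Big(1+\frac{|\log\gamma|}{J}\Big),
\end{equation}
where $C_0$ is a universal constant.

\medskip
Below, $n$ is large and $C$ denotes constants that do not depend on $n$ or on the cutpoint. Set
\[
\ell=\log n,\qquad\Lambda=\ell-20\log\ell,\qquad c_t=\frac1{1+e^{-t}},\qquad v_t=c_t(1-c_t).
\]
Thus $t=\logit c_t$. For $|t|\le\Lambda$ we have $nv_t\ge\ell^{20}/4$, and for $|t|\ge\Lambda$ we have $\min(c_t,1-c_t)\le\ell^{20}/n$.

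\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:fourth}
If $1/n\le h\le1/2$ and $0\le c\le1-h$, then
\[
\E\sup_{0\le y\le h}|N(c+y)-N(c)|^4\le C(nh)^2.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scores}, $\sum_i|a_i|^p\le n\int_0^1(2-\log z)^p\,dz\le Cn$ for $p=3,4$. With $v=c(1-c)$, independence then gives
\begin{equation}\label{eq:fourth}
\E N^4(c)\le v\sum_ia_i^4+3v^2\|\bm a\|^4\le C\{nv+(nv)^2\}\qquad\text{for all }c\in(0,1).
\end{equation}
The law of the process $N(c+y)-N(c)=\sum_ia_iI(c<Z_i\le c+y)$, $0\le y\le h$, does not depend on $c$. Take $c=0$, apply Doob's $L^4$ inequality to the martingale $N(y)/(1-y)$, and use \eqref{eq:fourth} at the point $h$.
\end{proof}

The next lemma shows that cutpoints with $|t|\ge\Lambda$ cannot compete with a maximum of order $\log\ell$.

\begin{lemma}\label{lem:outer}
$\sup\{Q(c):\min(c,1-c)\le\ell^{20}/n\}=O_p(\sqrt{\log\ell})$.
\end{lemma}

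\begin{proof}
By symmetry, consider the left end. Cover $[1/n,\ell^{20}/n]$ by $O(\log\ell)$ intervals $[h/2,h]$ with $h=2^j/n$. On each, Lemma~\ref{lem:fourth} gives $\E\sup N^4(c)/(nc)^2\le C$. Summing over the intervals,
\[
\sup_{1/n\le c\le\ell^{20}/n}\frac{N^2(c)}{nc}=O_p(\sqrt{\log\ell}).
\]
Fix $M\ge1$. By Lemma~\ref{lem:doob} with $\varepsilon=M/n$ and Markov's inequality, $S^2(c)\ge Wc(1-c)/2$ throughout $[M/n,1-M/n]$, except with probability at most $16n/(W\sqrt M)$. Lemma~\ref{lem:edge} handles $c\le M/n$. Since $M$ can be arbitrarily large, the claim follows.
\end{proof}

\begin{lemma}\label{lem:OU}
For each $n$, one can construct an OU process $U$ jointly with the covariates so that
\[
\sup_{|t|\le\Lambda}|Q(c_t)-U^2(t)|=o_p(1).
\]
\end{lemma}

\begin{proof}
Let $U_n(t)=N(c_t)/(\|\bm a\|\sqrt{v_t})$. For $s\le t$ its covariance is $c_s(1-c_t)/\sqrt{v_sv_t}=e^{-(t-s)/2}$, exactly that of $U$. Divide $[-\Lambda,\Lambda]$ into $J=\lceil\ell^3\rceil$ cells of equal length $\eta\asymp\ell^{-2}$, with left endpoints $s_1,\dots,s_J$.

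We first couple the processes on this grid. By Lemma~\ref{lem:scores}, $(U_n(s_j))_{j\le J}=\sum_i\bm\xi_i$, where $\xi_{ij}=a_i\{I(Z_i\le c_{s_j})-c_{s_j}\}/(\|\bm a\|\sqrt{v_{s_j}})$. Moreover,
\[
\sum_i\E\|\bm\xi_i\|^3\le\sqrt J\sum_{i,j}\E|\xi_{ij}|^3
\le\sqrt J\sum_j\frac{\sum_i|a_i|^3}{\|\bm a\|^3\sqrt{v_{s_j}}}\le CJ^{3/2}\ell^{-10}.
\]
Apply \eqref{eq:Yur} with $\tau=\ell^{-1/4}$, so that $\gamma=O(\ell^{-7/4})$. Extend $\bm G$ to an OU path by sampling from the conditional law of the path given its grid values. Then $\max_j|U_n(s_j)-U(s_j)|=O_p(\ell^{-1/4})$.

Next consider a cell $[s,s+\eta]$. Since $dc_t/dt=v_t$ and $|d\log v_t/dt|\le1$, we have $v_t/v_s=1+O(\eta)$ on the cell and $c_{s+\eta}-c_s\asymp\eta v_s$. In particular, $1/n\le c_{s+\eta}-c_s\le1/2$. Write
\begin{align*}
U_n(t)-U_n(s)&=\frac{N(c_t)-N(c_s)}{\|\bm a\|\sqrt{v_t}}+\big(\sqrt{v_s/v_t}-1\big)U_n(s),\\
U(t)-U(s)&=e^{-t/2}\{B(e^t)-B(e^s)\}+\big(e^{-(t-s)/2}-1\big)U(s).
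\end{align*}
In each line, the supremum of the absolute value over the cell has fourth moment at most $C\eta^2$. For the first line this follows from Lemma~\ref{lem:fourth} and \eqref{eq:fourth}, and for the second from Doob's $L^4$ inequality. Since $J\eta^2=O(1/\ell)$, the largest oscillation over all cells is $O_p(\ell^{-1/4})$. Therefore
\[
\sup_{|t|\le\Lambda}|U_n(t)-U(t)|=O_p(\ell^{-1/4}).
\]

Finally, apply Lemma~\ref{lem:doob} with $\varepsilon=c_{-\Lambda}\ge\ell^{20}/(2n)$. Together with Lemma~\ref{lem:scores}, it gives $Q(c_t)=U_n^2(t)\{1+O_p(\ell^{-10})\}$ uniformly for $|t|\le\Lambda$. By \eqref{eq:DE}, $\sup_{|t|\le\Lambda}U^2(t)=O_p(\log\ell)$, and the lemma follows.
\end{proof}

\subsection{Limit Law of the Cutpoint}

\begin{theorem}\label{thm:law}
Under the null model and Assumption~\ref{asm:weights},
\[
\frac{\logit\hat c}{\log n}\ \Rightarrow\ \mathrm{Uniform}(-1,1).
\]
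\end{theorem}

\begin{proof}
Fix $x\in(-1,1)$ and put $s=x\ell$. With $U$ from Lemma~\ref{lem:OU}, let $V_-$ and $V_+$ be the maxima of $U^2$ over $[-\Lambda,s]$ and $[s,\Lambda]$. The lengths of these intervals are asymptotic to $(1+x)\ell$ and $(1-x)\ell$. If $\lambda/\ell\to\kappa>0$, then $\beta(\lambda)-\beta(\ell)\to2\log\kappa$. So \eqref{eq:DE} shows that
\[
E_-=e^{-\{V_--\beta(\ell)\}/2}\quad\text{and}\quad E_+=e^{-\{V_+-\beta(\ell)\}/2}
\]
converge in law to exponential variables with rates $1+x$ and $1-x$.

To see that they are asymptotically independent, take an independent standard normal variable $\zeta$ and define
\[
\widetilde U(t)=U(t)+e^{-(t-s)/2}\{\zeta-U(s)\},\qquad t\ge s.
\]
Computing covariances shows that $\widetilde U$ is an OU process independent of $\{U(t):t\le s\}$. By \eqref{eq:DE}, each of $U^2$ and $\widetilde U^2$ has maximum $\{1+o_p(1)\}\log\ell$ on $[s,s+\sqrt\ell]$ and $\{2+o_p(1)\}\log\ell$ on $[s,\Lambda]$. With probability tending to one, both maxima over $[s,\Lambda]$ are therefore attained beyond $s+\sqrt\ell$, where $\sup|U-\widetilde U|=O_p(e^{-\sqrt\ell/2})$. Hence $V_+$ differs by $o_p(1)$ from a variable independent of $V_-$.

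Now let $Q_-=\sup_{t\le s}Q(c_t)$ and $Q_+=\sup_{t\ge s}Q(c_t)$. Since $V_\pm=\{2+o_p(1)\}\log\ell$, Lemmas~\ref{lem:outer} and~\ref{lem:OU} give $Q_\pm=V_\pm+o_p(1)$. Also,
\[
\Prob(Q_->Q_+)\le\Prob(\logit\hat c\le x\ell)\le\Prob(Q_-\ge Q_+).
\]
Both bounds tend to the probability that an exponential variable of rate $1+x$ is smaller than an independent one of rate $1-x$. That probability is $(1+x)/2$.
\end{proof}

We can now say exactly which widths may replace $O(1/n)$ in \eqref{eq:claim}.

\begin{corollary}\label{cor:width}
Under the same conditions, for every deterministic sequence $\varepsilon_n\in(0,1/2)$,
\[
\Prob\big\{\hat c\in(0,\varepsilon_n]\cup[1-\varepsilon_n,1)\big\}
=\max\Big\{0,\ \frac{\log(n\varepsilon_n)}{\log n}\Big\}+o(1).
\]
In particular, this probability tends to one if and only if $\varepsilon_n=n^{-o(1)}$.
\end{corollary}

\begin{proof}
The quantities $|\logit\hat c|$ and $\log(1/\Delta_n)$ differ by at most $\log2$. By Theorem~\ref{thm:law}, $\log(n\Delta_n)/\log n\Rightarrow\mathrm{Uniform}(0,1)$. The limit is continuous, so the distribution functions converge uniformly. Evaluate them at $\log(n\varepsilon_n)/\log n$.
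\end{proof}

\noindent For example, end regions of width $1/\log n$, $n^{-1/2}$ and $(\log n)/n$ contain $\hat c$ with limiting probabilities $1$, $1/2$ and $0$.

\section{Discussion}
\label{sec-discussion}

Greedy logrank search prefers the ends because the cutpoints $u,u^2,u^3,\dots$ give it many nearly independent chances at a large statistic. No inflation of the variance is needed. The argument of \citet{Su:2025} fails at its last step, which infers the location of the maximizer from the location of the largest variance. The region of width $M/n$ holds only $O_p(1)$ candidate splits, and by Lemma~\ref{lem:edge} their statistics stay bounded in probability while the overall maximum diverges. The simulations in that paper, which show cutpoints gathering near the ends, are consistent with Theorem~\ref{thm:main}(a).

Part (b) has a practical consequence. The number of subjects in the smaller child tends to infinity in probability, so a fixed minimum node size does not remove ECP in large samples.

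Our results concern one split on one noise covariate, and we claim no rate of convergence. Since the maximum of $Q$ grows only like $2\log\log n$, the limits may be a poor guide at moderate sample sizes. We have not examined the smooth sigmoid surrogate that \citet{Su:2025} proposes as a remedy.

\end{document}
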